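# Root Newton Revisited: A Short Proof of Global Convergence Rates up to $\mathcal O(k^{-3})$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Hanzely, Abdukhakimov and Takáč that an explicit Newton stepsize converges globally, at a rate up to $\mathcal O(k^{-3})$, on convex functions with Hölder continuous second or third derivatives. We show that each step achieves at least half of the largest decrease of the objective over an explicit ball. The rate then follows from convexity. The proof keeps the original stepsize and numerical constants, and it removes the assumption of bounded Hessian change between iterates. It also applies without modification to the Newton method with exact linesearch.

## 1 Introduction

The Newton method is fast near a solution, but far from one it needs a safeguard. The cheapest safeguard is a stepsize,
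$$x^{k+1}=x^k-\alpha_k[\nabla^2f(x^k)]^{-1}\nabla f(x^k).$$
Hanzely et al. (2022) found an explicit stepsize with the $\mathcal O(k^{-2})$ rate of cubic regularization (Nesterov and Polyak, 2006). Hanzely, Abdukhakimov and Takáč (2024), cited below as [HAT], went further with the Root Newton schedule (RN). Their main result, [HAT, Theorem 4], gives the rate $\mathcal O(k^{-(p+\nu-1)})$ when the derivative of order $p\in\{2,3\}$ is $\nu$-Hölder continuous in local norms.

Their proof bounds the decrease of $f$ in terms of the gradient at the *next* iterate. It then has to telescope a product of gradient ratios. Consecutive gradients are measured in different norms, so this requires an additional assumption on the Hessians along the trajectory. This raises a question:

> *Can the global rate of RN be proved by comparing function values alone?*

It can, and the proof needs only two lemmas. The complete argument is in Appendix A and uses nothing beyond calculus.

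### 1.1 Notation

We minimize a convex, twice differentiable function $f:\mathbb R^d\to\mathbb R$ with positive definite Hessians, minimizer $x^*$ and optimal value $f_*$. The local norms at $x$ are
$$\|h\|_x=\langle\nabla^2f(x)h,h\rangle^{1/2},\qquad \|v\|_x^*=\langle v,[\nabla^2f(x)]^{-1}v\rangle^{1/2},$$
and the quadratic Taylor polynomial is
$$\Phi_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_x^2.$$
We write $n_x=[\nabla^2f(x)]^{-1}\nabla f(x)$ and $g=\|\nabla f(x)\|_x^*=\|n_x\|_x$.

### 1.2 Stepsizes as a form of trust region

Given $q\in[2,4]$ and $M>0$, RN moves from $x$ to
$$x^+=x-\alpha n_x,\qquad \alpha=\frac1{1+\theta},\qquad \theta=(9M)^{\frac1{q-1}}g^{\frac{q-2}{q-1}}.\tag{1}$$
If $g=0$, then $x^+=x=x^*$. For $g>0$ we attach to the step the radius
$$\tau=\Big(\frac g{9M}\Big)^{\frac1{q-1}},\qquad\text{so that}\qquad \theta=\frac g\tau=9M\tau^{q-2}.\tag{2}$$
The step has length $\alpha g<g/\theta=\tau$. We will view it as an approximate minimization of $f$ over the ball $\{y:\|y-x\|_x\le\tau\}$.

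## 2 Contributions

- **A one-step bound in function values:** The RN step achieves at least half of the best decrease over its ball (Lemma 2). This is the only property of the step that the convergence proof uses.

- **The same rate from fewer assumptions:** We prove [HAT, Theorem 4] for all $q\in[2,4]$, with the Hessian change assumption removed and its constant replaced by the best possible value, $1$ (Theorem 1). That constant is inverted in the printed statement, as Section 4 explains.

- **Exact linesearch:** The same bound holds for the Greedy Newton method, with no condition on its iterates (Corollary 1).

We do not revisit the GRLS and backtracking procedures of [HAT], or its linear and superlinear rates.

### 2.1 Most relevant literature

The proof in [HAT] adapts the analysis of Doikov, Mishchenko and Nesterov (2024) to local norms. It passes through eight intermediate statements: Proposition 1, Lemmas 1 and 3–6, Corollary 3 and Theorem 2. Takahashi and Takeda (2026) extend RN to constrained problems and keep the same type of gradient inequality. Our proof needs no expansion of a squared gradient residual, no implicit conditions on $\theta$, and no product of gradient ratios.

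Several ingredients are known. The observation that convexity controls the third derivative is due to Nesterov (2021), and both Doikov et al. (2024) and [HAT] use it. Our Lemma 1 uses a scalar version. Semenov, Jaggi and Doikov (2025) write the regularization parameter as a gradient norm divided by a radius, as in (2). They work in a fixed norm and measure progress through the next gradient.

Comparing a step with a point on the segment to $x^*$, and solving the resulting recursion, is standard (Nesterov and Polyak, 2006). The same comparison appears in Hanzely et al. (2022) and in the proof of [HAT, Theorem 7]. Its use with balls underlies the methods of Cohen et al. (2017), Karimireddy et al. (2018) and Carmon et al. (2020).

Closest in spirit, Sirotenko (2026) proves convex rates for trust-region methods with Hölder continuous Hessians. There the subproblem solver is required to achieve a fixed fraction of the best model decrease. Our contribution is that the explicit step (1) already has such a property for $f$ itself, for both $p=2$ and $p=3$.

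## 3 The Root Newton step

### 3.1 Hölder continuity

We use the smoothness condition of [HAT].

**Definition 1.** Let $p\in\{2,3\}$, $\nu\in[0,1]$ and $q=p+\nu$. A $p$ times differentiable function $f$ is *Hölder continuous with parameters $(q,M)$* if
$$\|\nabla^pf(y)-\nabla^pf(x)\|_{op}\le M\|y-x\|_x^\nu\qquad\text{for all }x,y\in\mathbb R^d.$$
Here $\|T\|_{op}=\sup\{|T[h_1,\dots,h_p]|:\|h_i\|_x\le1\}$.

We take $M>0$ throughout. If $M=0$, then $f$ is a convex polynomial of degree at most three, hence quadratic, and (1) reaches $x^*$ in one step.

In the next two lemmas, $f$ satisfies Definition 1 and $x$ is any point with $g>0$. The first bounds the error of the quadratic model on the ball.

**Lemma 1.** *If $\|y-x\|_x\le\tau$, then*
$$|f(y)-\Phi_x(y)|\le\frac{1+2\theta}{18}\,\|y-x\|_x^2.$$

### 3.2 One-step decrease

We apply the upper bound of Lemma 1 at $x^+$ and the lower bound at any other point of the ball. This gives the key estimate.

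**Lemma 2.** *If $\|y-x\|_x\le\tau$, then*
$$f(x)-f(x^+)\ge\tfrac12\big(f(x)-f(y)\big).$$

## 4 Convergence guarantees of RN

Let $f_k=f(x^k)-f_*$ and $g_k=\|\nabla f(x^k)\|^*_{x^k}$. The diameter of the initial level set is
$$D=\sup\{\|x-y\|_x:\ f(x)\le f(x^0),\ f(y)\le f(x^0)\}.$$
Choosing $y$ in Lemma 2 on the segment from $x^k$ to $x^*$ yields the rate.

**Theorem 1.** *Let $f$ be Hölder continuous with parameters $(q,M)$, and let $D<\infty$. Let $x^0,x^1,\dots$ be the iterates of RN, or any sequence with $f(x^{k+1})\le f((x^k)^+)$. Then for all $k\ge1$,*
$$f_k\le\max\left\{9MD^q\Big(\frac{4(q-1)}k\Big)^{q-1},\ 2^{-k/2}f_0\right\}.\tag{3}$$
*In particular, for every $\Gamma\ge1$,*
$$f_k\le\frac{9MD^q\,\big(4\Gamma(q-1)\big)^{q-1}}{k^{q-1}}+g_0D\,e^{-k/4}.\tag{4}$$

Inequality (4) is the bound of [HAT, Theorem 4]. That theorem additionally assumes a constant $\gamma>0$ with
$$\gamma\le\frac{\|\nabla f(x^{k+1})\|_{x^k}^{*2}}{\|\nabla f(x^{k+1})\|_{x^{k+1}}^{*2}}\qquad\text{for all }k.\tag{5}$$

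**Remark.** The bound in [HAT] is printed with $\gamma$ in place of $\Gamma$. The proof of [HAT, Lemma 6], however, uses the reciprocal of that constant as the lower bound on the ratios in (5). The consistent statement is therefore (4) with $\Gamma=1/\gamma$. Appendix B shows that this correction is necessary, because the literal statement is false. It also shows that (5) forces $\gamma\le1$, so Theorem 1 contains the corrected statement for every admissible $\gamma$.

## 5 Unknown parametrization

The Greedy Newton method chooses $x^{k+1}$ to minimize $f$ over $\{x^k-\alpha n_{x^k}:\alpha\in[0,1]\}$. This segment contains the RN point for every pair $(q,M)$, so Theorem 1 applies directly.

**Corollary 1.** *If $D<\infty$, then Greedy Newton satisfies (3) simultaneously for all $(q,M)$ for which $f$ is Hölder continuous.*

In comparison, [HAT, Corollary 2] assumes both (5) and a bound on the growth of the gradient norm along the iterates.

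# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Write $y=x+tu$ with $\|u\|_x=1$ and $0\le t\le\tau$, and set $\psi(s)=\nabla^2f(x+su)[u,u]$. By convexity and Definition 1, for all real $s$,
$$\psi(s)\ge0,\qquad\psi(0)=1,\qquad|\psi^{(p-2)}(s)-\psi^{(p-2)}(0)|\le M|s|^\nu.\tag{6}$$

**Case $p=2$.** By (2),
$$|\psi(s)-1|\le M\tau^\nu=\theta/9\qquad\text{for }s\in[0,\tau].\tag{7}$$
Taylor's theorem gives $f(y)-\Phi_x(y)=\frac12(\psi(s)-1)t^2$ for some such $s$, and the claim follows.

**Case $p=3$.** Since $\psi(0)=1$ and $\psi(\pm3\tau)\ge0$, the mean value theorem gives $a,b\in[-3\tau,3\tau]$ with
$$\psi'(a)\ge-\frac1{3\tau},\qquad\psi'(b)\le\frac1{3\tau}.$$
For $s\in[0,\tau]$, (6) and (2) show that $\psi'(s)$ differs from each of $\psi'(a)$ and $\psi'(b)$ by at most
$$M\tau^\nu+M(3\tau)^\nu\le4M\tau^\nu=\frac{4\theta}{9\tau}\le\frac{2\theta}{3\tau}.$$
Hence
$$|\psi'(s)|\le\frac{1+2\theta}{3\tau}\qquad\text{for }s\in[0,\tau].\tag{8}$$
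Taylor's theorem gives $f(y)-\Phi_x(y)=\frac16\psi'(s)t^3$ for some such $s$, and the claim follows from $t\le\tau$. ∎

### A.2 Proof of Lemma 2

The step has length $\alpha g<\tau$, and $f(x)-\Phi_x(x^+)=\frac12(2\alpha-\alpha^2)g^2$. Since $(1+2\theta)\alpha^2=2\alpha-\alpha^2$, Lemma 1 gives
$$f(x)-f(x^+)\ge\Big(\frac12-\frac1{18}\Big)(2\alpha-\alpha^2)g^2=\frac49(2\alpha-\alpha^2)g^2.\tag{9}$$

Put $z=\|y-x\|_x/g$. The hypothesis on $y$ says that $\theta z\le1$, so $(1+2\theta)z^2\le z^2+2z$. By Cauchy–Schwarz and Lemma 1,
$$f(x)-f(y)\le\Big(z-\frac{z^2}2+\frac{z^2+2z}{18}\Big)g^2=\frac29\,z(5-2z)g^2.\tag{10}$$

The inequality $\theta z\le1$ also gives $\alpha\ge z/(1+z)$. As $2\alpha-\alpha^2$ is increasing on $[0,1]$,
$$2\alpha-\alpha^2\ \ge\ z\Big(\frac1{1+z}+\frac1{(1+z)^2}\Big)\ \ge\ z\cdot\frac{5-2z}4.$$
The last step replaces the convex function in parentheses by its tangent at $z=1$. Thus the right side of (9) is at least half of the right side of (10). ∎

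### A.3 Proof of Theorem 1

Lemma 2 with $y=x$ shows that $f_j$ is nonincreasing. Hence $\|x^*-x^j\|_{x^j}\le D$, and convexity gives $f_j\le g_jD$. We may assume $f_k>0$. Set
$$m=q-1,\qquad A=9MD^q,\qquad\eta_j=\min\{1,(f_j/A)^{1/m}\}.$$
The point $y=x^j+\eta_j(x^*-x^j)$ lies in the ball of Lemma 2 at $x^j$, because
$$\|y-x^j\|_{x^j}\le\eta_jD\le\Big(\frac{f_j}{9MD}\Big)^{1/m}\le\Big(\frac{g_j}{9M}\Big)^{1/m}.$$
By convexity, $f(x^j)-f(y)\ge\eta_jf_j$. Lemma 2 therefore yields
$$f_{j+1}\le(1-\eta_j/2)f_j.\tag{11}$$

If $\eta_j=1$ for at least $k/2$ indices $j<k$, then (11) gives $f_k\le2^{-k/2}f_0$.

Otherwise $\eta_j<1$ for more than $k/2$ indices $j<k$. For each of them, (11) and Bernoulli's inequality give
$$\frac1{\eta_{j+1}}\ge\frac1{\eta_j}\Big(1-\frac{\eta_j}2\Big)^{-1/m}\ge\frac1{\eta_j}+\frac1{2m}.$$
Since $\eta_j$ is nonincreasing, we get $\eta_k<1$ and $1/\eta_k\ge k/(4m)$. So $f_k=A\eta_k^m\le A(4m/k)^m$.

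This proves (3). Inequality (4) follows from $f_0\le g_0D$ and $2^{-1/2}\le e^{-1/4}$. ∎

## B The Hessian change constant

This appendix justifies the Remark in Section 4. The proof of Theorem 1 does not use it.

**Condition (5) forces $\gamma\le1$.** By Theorem 1, $f_k\to0$. The minimizer is unique, so $x^k\to x^*$. If the Hessian is continuous, the ratios in (5) tend to $1$, and hence $\gamma\le1$.

Definition 1 allows a discontinuous Hessian only when $q=2$. In that case choose coordinates with $\nabla^2f(x^*)=I$, and put
$$v_k=\nabla f(x^k),\qquad B_k=[\nabla^2f(x^k)]^{-1},\qquad\rho_k=\langle B_kv_k,v_k\rangle/\|v_k\|_2^2.$$
The spectrum of $B_k$ lies in $[(1+M)^{-1},1+M]$ and $\alpha=1/(1+9M)$, so $I-\alpha B_k$ is uniformly positive definite. Differentiability of $\nabla f$ at $x^*$ gives $v_{k+1}=(I-\alpha B_k)v_k+o(\|v_k\|_2)$. By Chebyshev's sum inequality, multiplying a vector by $I-\alpha B_k$ does not increase its Rayleigh quotient for $B_k$. Thus (5) implies $\gamma\rho_{k+1}\le\rho_k+o(1)$, and taking upper limits gives $\gamma\le1$.

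**Inequality (4) fails with $\Gamma=\gamma$, even for the optimal $M$ and $\gamma$.** Let $d=1$ and $q=2$, let $M$ be a large integer, and put $\alpha=1/(1+9M)$. Choose $f$ with $f'(1)=1$ and a continuous second derivative such that
$$\frac1{1+M}\le f''\le1,\qquad f''=1\text{ outside }(1-2\alpha,1),\qquad f''(1-\alpha)=\frac1{1+M}.$$
The smallest Hölder constant of $f$ is $M$. From $x^0=1$, RN moves to $x^1=1-\alpha$. The ratio in (5) equals $f''(x^{k+1})/f''(x^k)$, so the largest admissible $\gamma$ is $1/(1+M)$.

We have $|f'(x)-x|\le2\alpha$ everywhere. As $M\to\infty$, it follows that $x^*\to0$ and $D\to2$, and the second iterate tends to $8/9$. Each later step multiplies $x^k-x^*$ by $1-\alpha$. At $k=M$, therefore,
$$f_k\to\tfrac12\big(\tfrac89\big)^2e^{-2/9}>0.$$
The right side of (4) with $\Gamma=\gamma$ equals $36D^2/(1+M)+De^{-M/4}$, which tends to $0$.

## C One-step decrease in terms of gradients

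Our proof bypasses the gradient inequality of [HAT, Theorem 2]. For completeness, we show that it also follows from the scalar estimates in A.1.

**Proposition 1.** *Let $f$ satisfy Definition 1, let $g>0$, and let $\theta$ be at least the value in (1). Put $\alpha=1/(1+\theta)$ and $x^+=x-\alpha n_x$. Then*
$$f(x)-f(x^+)\ \ge\ \alpha\langle\nabla f(x^+),n_x\rangle\ \ge\ \frac1{2\theta}\|\nabla f(x^+)\|_x^{*2}.$$

*Proof.* The first inequality is convexity. For the second, increase $M$ so that (1) holds with equality. Let $u=-n_x/g$ and $\|v\|_x=1$. The function $\psi(s)=\nabla^2f(x+su)[v,v]$ satisfies (6), and hence (7) or (8). In both cases $|\psi(s)-1|\le2\theta/3$ for $0\le s\le\alpha g=\alpha\theta\tau$.

Since Hessians are symmetric, $\|\nabla^2f(x+su)-\nabla^2f(x)\|_{op}\le2\theta/3$ along the step. Also $\nabla f(x)+\nabla^2f(x)(x^+-x)=\alpha\theta\nabla f(x)$. The mean value inequality now gives
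$$\|\nabla f(x^+)-\alpha\theta\nabla f(x)\|_x^*\le\tfrac23\alpha\theta g.$$
Squaring yields $\|\nabla f(x^+)\|_x^{*2}\le2\alpha\theta\langle\nabla f(x^+),n_x\rangle$. ∎

The last display also shows that $\nabla f(x^+)\ne0$, so the ratios in (5) are well defined whenever $x^0\ne x^*$.
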